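# Unbounded Randomness Expansion and Amplification against No-Signalling Adversaries

Claude

*Autonomous unpublished manuscript*

## Abstract

Device-independent randomness expansion uses untrusted devices to turn a short random seed into a long private random string. Unbounded expansion is known to be possible if the devices and the adversary obey quantum mechanics. If they obey only the no-signalling principle, then to our knowledge no expansion has been proved for a bounded number of devices with memory. In this paper, we show that unbounded expansion is possible in this setting too. We treat the devices as a non-Markovian decision process and the adversary's advantage as a robust value, and we measure uncertainty on whole trajectories. We design a Bell test for which this robust value has dual multipliers that are bounded independently of the horizon. With two devices, a seed of $O(\delta^{-3}\log(1/\delta))$ bits then yields any number of bits with error $\delta$. With $O(\log(1/\delta))$ devices, the optimal seed length $O(\log(1/\delta))$ suffices. We further extend the protocol to arbitrary $n$-bit sources of min-entropy $O(\log(1/\delta))$, using $n^2\,\mathrm{poly}(1/\delta)$ devices. The previous protocol for such sources needs exponentially many.

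***Keywords—*** Randomness expansion, No-signalling adversaries, Robust values, Non-Markovian decision processes

## 1 Introduction

Isolated devices that violate a Bell inequality cannot have predetermined outputs. This lets a classical user obtain private randomness from hardware that she does not trust. In *randomness expansion* (Colbeck and Kent, 2011; Pironio et al., 2010), she starts from a short uniform seed. In *randomness amplification* (Colbeck and Renner, 2012), she starts from a weak source. Under quantum mechanics, both tasks can be achieved with unbounded output length (Coudron and Yuen, 2014; Chung et al., 2014; Miller and Shi, 2016).

The argument from Bell violation to randomness needs only the impossibility of signalling. It is therefore natural to ask for security against every *no-signalling* adversary. Such an adversary builds the devices, keeps a system correlated with them, and measures it after learning the seed. Here far less is known. Protocols that produce long strings need a number of isolated devices that grows with the output length (Masanes, 2009; Hänggi et al., 2010). The two-device protocol of Barrett et al. (2012) spends many random bits to produce one. For general weak sources, the protocol of Chung et al. (2016) needs a number of devices that is exponential in a power of the inverse error.

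Two obstacles stand in the way. (i) The usual analysis bounds the conditional probability of each output, accumulates entropy, and hashes the result. When the devices have memory, linear hashing leaves a no-signalling adversary a constant advantage (Arnon-Friedman and Ta-Shma, 2012). (ii) A seed extracted from a weak source is only approximately independent of the devices, and the adversary may know it completely. Security must therefore survive a perturbation of the devices' behavior, with no control over the adversary's system. These obstacles lead to the following question.

*Q: Assuming only **no-signalling**, can a fixed amount of initial randomness yield **arbitrarily many** private bits, (i) with a bounded number of devices, and (ii) efficiently from any weak source?*

Our approach has a parallel in robust reinforcement learning (RL). Huang et al. (2024) distinguish two ways to bound the uncertainty in a non-Markovian process. A $\mathcal T$-type set constrains each one-step transition. A $\mathcal P$-type set constrains the law of the entire trajectory under each fixed action sequence. In the second description, causality is a linear constraint. They dualize it, and use bounds on the dual variables to argue that the robust value is Lipschitz in the nominal model, with no dependence on the horizon. In their terms, entropy accumulation is a $\mathcal T$-type argument, and ours is a $\mathcal P$-type argument. A Bell test built on an expander removes obstacle (i), and a Lipschitz bound modeled on theirs removes obstacle (ii).

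**Our contributions.** We answer both parts of the question affirmatively.

- **A Bell test with a horizon-free dual form.** We join eight chained Bell tests along the generators of an expander. Passing the test forces an entire $H$-bit trajectory to be nearly uniform. Neither the number of actions nor the error depends on $H$.

- **Unbounded expansion.** Two devices with arbitrary memory turn $O(\delta^{-3}\log(1/\delta))$ seed bits into $H$ private bits with error $\delta$, for every $H$. With $O(\log(1/\delta))$ devices, the seed length falls to $O(\log(1/\delta))$, which is optimal up to a constant factor.

- **Efficient amplification from general sources.** Any $n$-bit source with $O(\log(1/\delta))$ bits of min-entropy relative to the devices yields $H$ private bits, using $n^2\,\mathrm{poly}(1/\delta)$ devices. The adversary may know the source.

## 2 Related Work

**Randomness expansion.** Pironio et al. (2010) obtained quadratic expansion, with security against classical side information (Fehr et al., 2013; Pironio and Massar, 2013). Vazirani and Vidick (2012) obtained exponential expansion against quantum side information. Coudron and Yuen (2014), and Miller and Shi (2016) together with Chung et al. (2014), obtained unbounded expansion by feeding outputs back as seeds. Some analyses with classical side information allow no-signalling devices, but they do not let the adversary delay her measurement. Coudron et al. (2013) bounded the expansion of natural non-adaptive protocols that repeat a fixed game. Those bounds do not apply here, since our winning condition involves a whole trajectory.

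**No-signalling cryptography.** Barrett et al. (2005) based secrecy on the chained Bell inequality of Braunstein and Caves (1990). Barrett et al. (2006) extended the chain to larger alphabets using a cyclic shift, with guarantees that deteriorate with the alphabet size. Barrett et al. (2012) handled two devices with memory by taking the key from one random round. These are the closest predecessors of our two-device protocol, and we borrow both the chain and the random round. Hänggi et al. (2010) bounded the adversary by linear programming duality and multiplied the bounds across isolated devices; see also Masanes (2009). Our Lemma A.1 is a many-bit version of their XOR argument. Limits on hashing are due to Hänggi et al. (2013), Arnon-Friedman and Ta-Shma (2012), and Salwey and Wolf (2016). In the quantum setting, de la Salle (2022) used spectral gaps to shorten the questions of self-tests.

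**Randomness amplification.** Colbeck and Renner (2012), Gallego et al. (2013) and Brandão et al. (2016) proved no-signalling security for Santha–Vazirani sources. Chung et al. (2014, 2016) treated general sources by running one group of devices for each seed of an extractor and XORing the results. We use their architecture, and our improvement comes from the protocol run inside each group.

**Robust RL.** Robust Markov decision processes go back to Iyengar (2005) and Nilim and El Ghaoui (2005). From the non-Markovian theory of Huang et al. (2024) we take the $\mathcal P$-type distance and the idea of a Lipschitz bound on the robust value, which we use for weak sources in Section 5. Our constraint set differs from theirs, so we prove the required statements directly.

## 3 Preliminaries

**Notations.** Let $[n]=\{1,\dots,n\}$ and $W=\{0,1\}^H$. For a function $f$ on a finite set, $\bar f$ is its average and $\Pi f=f-\bar f$. The norm $\|\cdot\|_1$ is the sum of the absolute values of all entries. Logarithms are in base two.

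### 3.1 Devices as Non-Markovian Decision Processes

Each device runs for at most $M$ episodes. In an episode it receives an action and returns a trajectory in $W$. This includes devices that receive the same action $H$ times and return one bit each time.

Let $u=(u_{d,t})$ and $o=(o_{d,t})$ list the actions and trajectories of all devices $d$ in all episodes $t$. A real array $P(o|u)$ is **time-ordered** if, for every $d$ and every $0\le t<M$,
$$\sum_{o_{d,t+1},\dots,o_{d,M}}P(o|u)\quad\text{does not depend on }u_{d,t+1},\dots,u_{d,M}.\tag{1}$$
A **model** is a time-ordered array for which every $P(\cdot|u)$ is a probability distribution. Devices may thus have unlimited memory, but they cannot signal to each other or to the past. By (1), if each device is stopped after some number of episodes, the resulting marginal depends only on the actions already given.

For a set $\mathcal U$ of action arrays, define the $\mathcal P$-type seminorm
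$$\|D\|_{\mathcal U}=\max_{u\in\mathcal U}\sum_o|D(o|u)|.$$

### 3.2 Security as a Robust Value

We use the standard no-signalling adversary (Hänggi et al., 2013; Arnon-Friedman and Ta-Shma, 2012). Each of her measurements is a **decomposition** $P=\sum_eP_e$ into nonnegative time-ordered arrays. Here $P_e(o|u)$ is the probability that the devices return $o$ and she observes $e$. Every decomposition is allowed.

The user holds a string $x\sim\mu$, and given $x$ the devices follow a model $P^x$. Our protocols are *open-loop*: $x$ determines how long each device runs and which actions it receives. Some of the trajectories form a test record $\tau$. The user accepts or aborts on the basis of $(x,\tau)$, and computes an output $Z\in W$ from the remaining trajectories.

The adversary learns $x$ and $\tau$ before choosing her decomposition. Let $p_{\tau,e}(z)$ be the mass that $P_e$ gives to record $\tau$ and output $z$. Her advantage is the robust value
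$$V(x,P)=\frac12\sum_{\tau\text{ accepted}}\ \sup_{P=\sum_eP_e}\ \sum_e\|\Pi p_{\tau,e}\|_1.\tag{2}$$
The average $\sum_x\mu(x)V(x,P^x)$ is the largest total variation distance that she can create between $(x,\tau,e,Z)$ and its ideal version, in which every accepted output is replaced by a fresh uniform string. The **soundness error** is the supremum of this average over all admissible $(\mu,(P^x))$. The **completeness error** is the probability that honest devices cause an abort.

We consider two admissible classes. For a **uniform seed**, $\mu$ is uniform and $P^x$ does not depend on $x$. The second class is much larger.

**Definition 3.1 ($\kappa$-source).** The pair $(\mu,(P^x))$ is a $\kappa$-source if, for every fixed action array $u$,
$$\sum_o\max_x\ \mu(x)P^x(o|u)\le2^{-\kappa}.$$

In words, no fixed experiment on the devices allows $x$ to be guessed with probability above $2^{-\kappa}$. No other independence is assumed.

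## 4 Randomness Expansion from a Uniform Seed

We take $H=2h+1$ with $h\ge1$. Other output lengths follow by discarding bits.

### 4.1 Algorithm Design

The algorithm uses $K$ pairs of devices and a threshold $k\le K$. Its other parameters, $N$ and $M$, are powers of two with $N\ge2$. Its two main elements are (a) a test on entire trajectories, and (b) a dual form that converts failed tests into a bound on (2).

**Expanding involutions.** Identify $W$ with $\{0,1\}\times\Gamma$, where $\Gamma=(\mathbb Z/2^h\mathbb Z)^2$. Define permutations of $\Gamma$ by
$$T_1v=(v_1+2v_2,\,v_2),\qquad T_2v=(v_1,\,v_2+2v_1),\qquad T_3v=T_1v+(1,0),\qquad T_4v=T_2v+(0,1),$$
and let $T_5,\dots,T_8$ be the identity. For $i\in[8]$, define an involution of $W$ by
$$\sigma_i(0,v)=(1,T_iv),\qquad\sigma_i(1,v)=(0,T_i^{-1}v).$$

**Trajectory test.** The actions are a symbol $\star$ and the pairs $(i,j)$ with $i\in[8]$ and $0<j<2N$. We write $(i,0)=(i,2N)=\star$, so the actions form eight cycles through $\star$. Within a pair of devices, $A$ takes the actions with even $j$, and $B$ takes those with odd $j$.

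For $i\in[8]$ and $j\in[2N]$, the test $[i,j]$ gives the actions $(i,j-1)$ and $(i,j)$ to the appropriate devices. Let $w$ be the trajectory returned for $(i,j-1)$. Let $w'$ be the trajectory returned for $(i,j)$, with $\sigma_i$ applied to it if $j=2N$. The test **fails** if $w\ne w'$. The set $\mathcal E$ of tests has size $16N$.

> **Algorithm 1: Expansion from a uniform seed**
>
> 1. **Input:** a seed $r$ that specifies, for each pair $l\in[K]$, a time $t_l\in[M]$ and tests $g_{l,1},\dots,g_{l,M}\in\mathcal E$.
> 2. For each $l$, run test $g_{l,t}$ in every episode $t<t_l$. Call pair $l$ *good* if none of these tests fails.
> 3. In episode $t_l$, give $\star$ to device $A$ of pair $l$, and receive $z_l\in W$.
> 4. Set $Z=z_1\oplus\cdots\oplus z_K$. Accept if at least $k$ pairs are good.

The record $\tau$ consists of the trajectories from step 2. The seed length is
$$m=K\big(\log M+M\log(16N)\big),\tag{3}$$
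which does not involve $H$.

**Nominal model.** In each episode, an ideal pair shares the state $2^{-H/2}\sum_w|w\rangle|w\rangle$. Define
$$J_i|c,v\rangle=(-1)^c|\sigma_i(c,v)\rangle,\qquad G_i(\theta)=\cos\theta\,I+\sin\theta\,J_i.$$
On action $(i,j)$ with $0\le j<2N$, a device measures in the basis $\{G_i(j\pi/(4N))|w\rangle\}_{w\in W}$. In particular, $\star$ is the computational basis.

We call the devices **$\xi$-honest** if two conditions hold. First, the pairs are independent of each other and of the seed or source. Second, in every episode, conditionally on its past, each pair lies in the $\mathcal P$-type set of radius $\xi$ around the ideal pair. That is, for every choice of actions, its two trajectories are within total variation distance $\xi$ of their ideal joint law.

**Dual form.** Let $\mathcal N$ be the linear space of real time-ordered arrays for one pair and one episode. Each $Q\in\mathcal N$ has a well-defined marginal $q_\alpha:W\to\mathbb R$ for every action $\alpha$. Write $Q_g(w,w')$ for its entries under test $g$.

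**Lemma 4.1.** *For every reward $R:W\to[-1,1]$, there are multipliers $\lambda_1,\dots,\lambda_8:W\to[-\frac52,\frac52]$ such that every $Q\in\mathcal N$ satisfies*
$$\sum_w\big(R(w)-\bar R\big)q_\star(w)=\sum_{[i,j]\in\mathcal E}\ \sum_{w\ne w'}\big(\lambda_i(w)-\lambda_i(w')\big)\,Q_{[i,j]}(w,w').\tag{4}$$
*Consequently,*
$$\|\Pi q_\star\|_1\le5\sum_{g\in\mathcal E}\sum_{w\ne w'}|Q_g(w,w')|.\tag{5}$$

When $Q$ is a model, the left side of (4) is the difference between the value of $R$ under $Q$ and its nominal value. The right side involves only failed tests, and its coefficients do not grow with $H$.

### 4.2 Theoretical Guarantee

We first bound the robust value by a linear functional of the model.

**Linear certificate.** Let $\mathcal U$ be the set of action arrays in which all $M$ episodes of all $K$ pairs are tests. Then $|\mathcal U|\le2^m$. Fix a seed $r$, a set $S\subseteq[K]$, and tests $g\in\mathcal E^S$. Let $u(r,S,g)\in\mathcal U$ run all the tests listed in $r$, with $g_{l,t_l}$ replaced by $g_l$ for each $l\in S$. Let $F_{r,S}$ be the event that every pair $l\in S$ has its first failure exactly in episode $t_l$. For a real array $D$, define
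$$\Phi_r(D)=\frac{5^k}{2}\sum_{|S|=k}\ \sum_{g\in\mathcal E^S}D\big(F_{r,S}\,\big|\,u(r,S,g)\big),\qquad L=\frac12\binom Kk(80N)^k.$$

**Lemma 4.2 (Simulation lemma).** *For every model $P$, real array $D$, and seed $r$:*

*(a) $V(r,P)\le\Phi_r(P)$;*

*(b) $|\Phi_r(D)|\le L\|D\|_{\mathcal U}$;*

*(c) $2^{-m}\sum_{r}\Phi_r(P)\le L/M^k$.*

In particular, $V(r,P)\le\Phi_r(P')+L\|P-P'\|_{\mathcal U}$ for any two models. This bound does not require the adversary's decompositions of $P$ and $P'$ to be related.

**Theorem 4.3.** *For every $H$, Algorithm 1 with a uniform seed has soundness error at most $\frac12\binom Kk(80N/M)^k$. Moreover, let $\delta\le1/2$ be a power of two. Each of the following settings has soundness and completeness errors at most $\delta$.*

*(i) Two devices: $K=k=1$, $N=64/\delta^2$ and $M=4096/\delta^3$, with $\xi\le2^{-14}\delta^4$. The seed length is $O(\delta^{-3}\log(1/\delta))$.*

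*(ii) Logarithmic seed: $k=\log(1/\delta)$, $K=2k$, $N=2^{13}$ and $M=2^{23}$, with $\xi\le2^{-28}$. There are $4\log(1/\delta)$ devices, and the seed length is $O(\log(1/\delta))$.*

*In each episode, an ideal pair uses $H$ EPR pairs and $O(H)$ gates.*

The seed length in (ii) is optimal up to a constant factor. Indeed, deterministic devices can replay the trajectories of one accepting run. With probability at least $2^{-m}$ the seed matches that run, and then the output is known. Hence the soundness error is at least $2^{-m-1}$.

**Remark 4.4.** It is essential that the $\sigma_i$ expand. Suppose that each $\sigma_i$ moves a distribution $q$ by at most $2N\varepsilon$ in total variation. Interpolate linearly along each cycle, couple neighboring marginals maximally, and use product couplings for untested pairs of actions. This gives a model with $q_\star=q$ that fails each test with probability at most $\varepsilon$. A cyclic shift moves the uniform distribution on an interval of length $\ell$ by only $1/\ell$. A chain built on it therefore certifies only about $\log(1/(N\varepsilon))$ bits, however large $H$ is.

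*Proof sketch of Theorem 4.3.* There are three steps. (i) **Bounded multipliers.** Expansion lets us write any centered reward as $\sum_i(\lambda_i-\lambda_i\circ\sigma_i)$ with bounded $\lambda_i$. No-signalling turns each term into a telescoping sum around a cycle. (ii) **Removing the adversary.** On nonnegative arrays, the right side of (5) is linear. Summing it over her outcomes leaves a quantity that depends only on the devices. (iii) **Random stopping.** This quantity measures the chance that a pair would have failed for the first time at $t_l$. A pair has at most one first failure, so averaging over $t_l$ gains a factor $1/M$. The full proof is in Appendices A and B.

## 5 Randomness Amplification from General Weak Sources

We now replace the uniform seed by a $\kappa$-source on $\{0,1\}^n$.

### 5.1 Algorithm Design

Fix the parameters of Theorem 4.3(ii), and let $m=O(\log(1/\delta))$ be the seed length (3).

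**Candidate seeds.** Let $b=7m+1+\lceil\log n\rceil$, and let $\mathbb F$ be the field with $2^b$ elements, written in a fixed binary basis. For $y=(\alpha,\beta)\in\mathbb F^2$, define
$$\mathrm{Ext}(x,y)=\text{the first $m$ bits of }\ \beta\sum_{j=1}^nx_j\alpha^{j-1}.$$

**Combining the groups.** The user cannot sample $y$. She therefore tries every $y$, each on its own group of $2K$ devices.

> **Algorithm 2: Amplification from a weak source**
>
> 1. **Input:** $x\in\{0,1\}^n$.
> 2. For each $y\in\mathbb F^2$, run Algorithm 1 on group $y$ with seed $\mathrm{Ext}(x,y)$. Record its string $Z_y$, whether or not it accepts.
> 3. Set $Z=\bigoplus_yZ_y$. Accept if at least half of the groups accept.

### 5.2 Theoretical Guarantee

**Theorem 5.1.** *Let $\delta\le1/2$ be a power of two, and let $\kappa=7m+1=O(\log(1/\delta))$. For every $H$ and every $\kappa$-source on $\{0,1\}^n$, Algorithm 2 has soundness error at most $\delta$. Its completeness error with $2^{-28}$-honest devices is at most $\delta$. It uses $n^2\,\mathrm{poly}(1/\delta)$ devices and $H\cdot\mathrm{poly}(n/\delta)$ operations.*

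The entropy requirement is optimal up to a constant factor, by the replay argument applied to a source that is uniform on $2^\kappa$ strings.

*Proof sketch of Theorem 5.1.* Under a fixed action array, the trajectories are ordinary classical side information, against which $\mathrm{Ext}$ works. Only $2^m$ action arrays matter, whatever the value of $H$. Summing over them shows that, for a typical group, conditioning on its seed barely moves its model in $\mathcal P$-type distance. Lemma 4.2 then reduces the problem to the case of a uniform seed. Since $m$ is logarithmic in $1/\delta$, all losses are polynomial. The full proof is in Appendix C.

## 6 Conclusion

We showed that the no-signalling principle alone suffices to certify unbounded randomness expansion, and efficient amplification from general weak sources. Both results follow from a trajectory-level dual form whose multipliers do not depend on the horizon.

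The constants are very large, and we have not optimized them. Honest devices must measure $H$ qubits jointly, and the noise tolerance is per episode rather than per qubit. With two devices, our error is only inverse polynomial in the seed length. We do not determine whether a constant number of devices can make it exponentially small.

# Appendices

## A Technical Lemmas

Appendix A.1 proves the dual form, Appendix A.2 extends it to several pairs, and Appendix A.3 proves the simulation lemma.

### A.1 Dual Form

*Proof of Lemma 4.1.* Consider the compact convex set
$$\Lambda=\Big\{\sum_{i=1}^8(\lambda_i-\lambda_i\circ\sigma_i)\ :\ \|\lambda_i\|_\infty\le\tfrac52\Big\}\subseteq\mathbb R^W.$$
Each $\sigma_i$ is an involution, so every $f\in\mathbb R^W$ satisfies
$$\max_{\psi\in\Lambda}\langle\psi,f\rangle=\frac52\sum_i\|f-f\circ\sigma_i\|_1\overset{(a)}\ge\|\Pi f\|_1\ge\langle R,\Pi f\rangle=\langle\Pi R,f\rangle,$$
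where $(a)$ is Lemma D.1. Thus no hyperplane separates $\Pi R$ from $\Lambda$. It follows that $\Pi R=\sum_i(\lambda_i-\lambda_i\circ\sigma_i)$ for some multipliers with $\|\lambda_i\|_\infty\le5/2$.

Under test $[i,j]$, the marginal of $w$ is $q_{(i,j-1)}$. The marginal of $w'$ is $q_{(i,j)}$ if $j<2N$, and $q_\star\circ\sigma_i$ if $j=2N$. The sum over $j$ therefore telescopes:
$$\sum_{j=1}^{2N}\sum_{w,w'}\big(\lambda_i(w)-\lambda_i(w')\big)Q_{[i,j]}(w,w')=\langle\lambda_i,\,q_\star-q_\star\circ\sigma_i\rangle=\langle\lambda_i-\lambda_i\circ\sigma_i,\,q_\star\rangle.$$
The terms with $w=w'$ vanish, and summing over $i$ gives (4). To obtain (5), take $R=\mathrm{sign}(\Pi q_\star)$ and use $|\lambda_i(w)-\lambda_i(w')|\le5$. ∎

### A.2 Several Pairs of Devices

**Lemma A.1.** *Let $Q$ be a nonnegative time-ordered array for one episode of $k$ pairs. Let $q(z_1,\dots,z_k)$ be the marginal of the $A$ devices when all of them receive $\star$, and let*
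$$p(z)=\sum_{z_1\oplus\cdots\oplus z_k=z}q(z_1,\dots,z_k).$$
*Then*
$$\|\Pi p\|_1\le5^k\sum_{g\in\mathcal E^k}Q(\text{all $k$ tests fail}\mid g).$$

*Proof.* We define two linear maps on arrays for one pair. The map $\mathsf A$ gives $\star$ to $A$ and a fixed action to $B$, sums out the trajectory of $B$, and applies $\Pi$. The map $\mathsf B$ lists the entries $Q_g(w,w')$ with $w\ne w'$. By (5), $\|\mathsf AQ'\|_1\le5\|\mathsf BQ'\|_1$ for all $Q'\in\mathcal N$, including signed arrays.

Fix the actions and trajectories of all pairs except pair $l$. By (1), the resulting slice of $Q$ lies in $\mathcal N$. Since $\mathcal N$ is a linear space, the slices still lie in $\mathcal N$ after linear maps are applied to the other pairs. Summing the inequality over all slices gives
$$\big\|\big(\mathsf B^{\otimes(l-1)}\otimes\mathsf A^{\otimes(k-l+1)}\big)Q\big\|_1\le5\,\big\|\big(\mathsf B^{\otimes l}\otimes\mathsf A^{\otimes(k-l)}\big)Q\big\|_1.$$
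Applying this for $l=1,\dots,k$ yields
$$\|\Pi^{\otimes k}q\|_1\le5^k\|\mathsf B^{\otimes k}Q\|_1=5^k\sum_{g\in\mathcal E^k}Q(\text{all $k$ tests fail}\mid g).$$

Now expand $\Pi^{\otimes k}=\sum_{I\subseteq[k]}(-1)^{|I|}U_I$, where $U_I$ averages over the coordinates in $I$. For $I\ne\emptyset$, the pushforward of $U_Iq$ under XOR is the constant function $\bar p$. Also $\sum_{I\ne\emptyset}(-1)^{|I|}=-1$. Hence the pushforward of $\Pi^{\otimes k}q$ is $p-\bar p$. Pushforwards do not increase the $\ell_1$ norm, which proves the claim. ∎

### A.3 Simulation Lemma

We prove a more general form of Lemma 4.2(a), which Theorem 5.1 also needs.

**Lemma A.2.** *Suppose that Algorithm 1 is run with seed $r$ alongside other devices that receive fixed actions. The record $\tau$ may include trajectories of these other devices. Let the overall output be the XOR of $z_1,\dots,z_K$ and of the other devices' remaining trajectories. Let $P$ be the model of all devices, and let $P'$ be its marginal on the $K$ pairs. Then*
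$$\frac12\sum_{\tau:\ \text{Algorithm 1 accepts}}\ \sup_{P=\sum_eP_e}\ \sum_e\|\Pi p_{\tau,e}\|_1\le\Phi_r(P').$$

*Proof.* Fix a record $\tau$, a set $S$ of $k$ pairs that are good under $\tau$, and a decomposition. Let $\omega$ list the trajectories that enter the output, other than $(z_l)_{l\in S}$.

For each $(e,\omega)$, take the marginal of $P_e$ in which both devices of each pair $l\in S$ run through episode $t_l$, and every other device runs as in the protocol. Fix all actions as in the protocol, except those of the pairs $l\in S$ in their episodes $t_l$. Evaluate this marginal at $\tau$ and $\omega$. What remains is a nonnegative array $Q^{e,\omega}$ for one episode of $k$ pairs, and it is time-ordered by (1).

Let $p^{e,\omega}$ be the function that Lemma A.1 associates with $Q^{e,\omega}$. Then $p_{\tau,e}$ is a sum over $\omega$ of XOR-translates of $p^{e,\omega}$. Therefore
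$$\begin{aligned}
\sum_e\|\Pi p_{\tau,e}\|_1&\le\sum_{e,\omega}\|\Pi p^{e,\omega}\|_1\\
&\overset{(a)}\le5^k\sum_{g\in\mathcal E^S}\sum_{e,\omega}Q^{e,\omega}(\text{all $k$ tests fail}\mid g)\\
&\overset{(b)}=5^k\sum_{g\in\mathcal E^S}P\big(\text{record $\tau$, and each $l\in S$ fails $g_l$ in episode $t_l$}\big),
\end{aligned}$$
where $(a)$ is Lemma A.1 and $(b)$ uses $\sum_eP_e=P$. The last expression does not depend on the decomposition, so it also bounds the supremum.

Every accepted record has at least one good set $S$ of size $k$. We may thus sum the last expression over all $S$ of size $k$, and over all $\tau$ under which $S$ is good. For fixed $S$ and $g$, the sum over $\tau$ is the probability that each $l\in S$ first fails in episode $t_l$. By (1), this probability depends neither on the actions of other devices nor on later actions. It therefore equals $P'(F_{r,S}\mid u(r,S,g))$, which proves the claim. ∎

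*Proof of Lemma 4.2.* Part (a) is Lemma A.2 with no other devices.

For (b), the sum defining $\Phi_r(D)$ has $\binom Kk(16N)^k$ terms. Each has absolute value at most $\|D\|_{\mathcal U}$.

For (c), fix $S$, and draw $r$ and $g\in\mathcal E^S$ independently and uniformly. The tests in $u(r,S,g)$ are then uniform and independent of the times $(t_l)$. For a fixed array of tests, the $M^k$ events $F_{r,S}$ obtained by varying $(t_l)_{l\in S}$ are disjoint. Hence
$$\mathbb E_{r,g}\,P\big(F_{r,S}\mid u(r,S,g)\big)\le M^{-k}.$$
Multiplying by $\frac12\,5^k(16N)^k$ and summing over $S$ gives (c). ∎

## B Proof of Theorem 4.3

**Soundness.** For a uniform seed, the model $P$ does not depend on $r$. By Lemma 4.2(a) and (c),
$$2^{-m}\sum_rV(r,P)\le\frac L{M^k}=\frac12\binom Kk\Big(\frac{80N}M\Big)^k.$$
In setting (i), this equals $40\delta/64\le\delta$. In setting (ii), $\binom{2k}k\le4^k$ gives
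$$\frac L{M^k}\le\frac12\Big(\frac{320}{1024}\Big)^k\le\frac12\,3^{-k}\le\delta.\tag{6}$$

**Completeness.** The matrix $J_i$ is real and orthogonal, has zero diagonal, and satisfies $J_i^2=-I$. Hence $G_i(\theta)$ is orthogonal, and $G_i(\theta)^\top G_i(\theta')=G_i(\theta'-\theta)$.

Moreover, $G_i(\pi/2)|w\rangle=\pm|\sigma_iw\rangle$. Measuring in the computational basis and applying $\sigma_i$ to the result is thus the same as measuring in the basis $\{G_i(\pi/2)|w\rangle\}$. Every test, including those with $j=2N$, therefore compares two bases whose angles differ by $\pi/(4N)$. For an ideal pair,
$$\Pr[w,w']=2^{-H}\,\big\langle w\big|G_i\big(\tfrac{\pi}{4N}\big)\big|w'\big\rangle^2,\qquad\Pr[w\ne w']=\sin^2\frac\pi{4N}\le\frac{\pi^2}{16N^2}.$$

Both settings have $\xi\le1/(4N^2)$. A $\xi$-honest pair thus fails each test with probability at most $1/N^2$. For every seed, it is good with probability at least $1-M/N^2$.

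In setting (i), $M/N^2=\delta$. In setting (ii), $M/N^2=1/8$, and an abort requires at least $k+1$ of the $2k$ independent pairs not to be good. For every seed, we therefore have
$$\Pr[\text{abort}]\le4^k\,8^{-(k+1)}=\delta/8.\tag{7}$$

**Implementation.** Let $C_i$ apply $T_i$ to $v$ when $c=1$. Then $G_i(\theta)=C_i(\rho_\theta\otimes I)C_i^{-1}$, where $\rho_\theta$ rotates the qubit $c$ by the angle $\theta$. The map $C_i$ is either the identity or a controlled addition modulo $2^h$, which takes $O(H)$ gates. ∎

## C Proof of Theorem 5.1

Let $Y=2^{2b}$ be the number of groups, and let $P^x_y$ be the marginal of $P^x$ on group $y$.

**Reduction to one group.** For every record,
$$\mathbf 1\{\text{Algorithm 2 accepts}\}\le\frac2Y\sum_y\mathbf 1\{\text{group $y$ accepts}\}.$$
We insert this into (2) and apply Lemma A.2 to each group. This gives
$$V(x,P^x)\le\frac2Y\sum_y\Phi_{\mathrm{Ext}(x,y)}(P^x_y).$$

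**Changing the model.** Define the average model of group $y$, and the deviation from it at seed $r$, by
$$P_y=\sum_x\mu(x)P_y^x,\qquad D_{y,r}=\sum_{x:\,\mathrm{Ext}(x,y)=r}\mu(x)P^x_y-2^{-m}P_y.$$
Then
$$\begin{aligned}
\sum_x\mu(x)V(x,P^x)&\overset{(a)}\le\frac2Y\sum_y\sum_r\Big(2^{-m}\Phi_r(P_y)+\Phi_r(D_{y,r})\Big)\\
&\overset{(b)}\le\frac{2L}{M^k}+\frac{2L}Y\sum_y\sum_r\|D_{y,r}\|_{\mathcal U},
\end{aligned}\tag{8}$$
where $(a)$ uses the linearity of $\Phi_r$, and $(b)$ uses parts (b) and (c) of Lemma 4.2.

**Bounding the $\mathcal P$-type distance.** Fix $u\in\mathcal U$. Draw $X\sim\mu$, give the actions $u$ to every group, and let $O$ list all the trajectories. By Definition 3.1, $\sum_o\max_x\Pr[X=x,O=o]\le2^{-\kappa}$. Keeping only the trajectories of group $y$ does not increase $\ell_1$ distance. Lemma D.2 therefore gives
$$\frac1Y\sum_y\sum_r\|D_{y,r}(\cdot|u)\|_1\le\sqrt{2^m\big(2^{-\kappa}+n2^{-b}\big)}\le2^{-3m}.$$
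We bound the maximum over $u$ by the sum over $u$. Since $|\mathcal U|\le2^m$,
$$\frac1Y\sum_y\sum_r\|D_{y,r}\|_{\mathcal U}\le2^{-2m}.$$

By (6) and (3), $2L/M^k\le3^{-k}$ and $2L\le M^k\le2^m$. Hence (8) is at most $3^{-k}+2^{-m}$. Since $k\ge1$ and $m\ge k+2$, this is at most $2^{-k}=\delta$.

**Completeness and resources.** By (7), each honest group aborts with probability at most $\delta/8$, whatever its seed. By Markov's inequality, more than half of the groups abort with probability at most $\delta/4$.

There are $4kY\le64k\,n^2\,2^{14m}=n^2\,\mathrm{poly}(1/\delta)$ devices. Each runs for at most $2^{23}$ episodes of cost $O(H)$. Constructing $\mathbb F$ and computing all the seeds takes $\mathrm{poly}(n/\delta)$ operations. ∎

## D Auxiliary Lemmas

We use the following bound for the Margulis–Gabber–Galil graph (Gabber and Galil, 1981; Jimbo and Maruoka, 1987), as stated in Construction 8.1 and Theorem 8.2 of Hoory et al. (2006).

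*For every positive integer $\ell$, consider the 8-regular multigraph on $(\mathbb Z/\ell\mathbb Z)^2$ that joins $v$ to $T_iv$ and $T_i^{-1}v$ for $i\in[4]$. The second largest eigenvalue of its adjacency matrix is at most $5\sqrt2$.*

**Lemma D.1.** *Every $f:W\to\mathbb R$ satisfies $\|\Pi f\|_1\le\frac52\sum_{i=1}^8\|f-f\circ\sigma_i\|_1$.*

*Proof.* Let $\mathrm{Adj}$ be the adjacency matrix of this graph on $\Gamma$, and put $\gamma=8-5\sqrt2>0.9$. For every $\Omega\subseteq\Gamma$,
$$\sum_{i=1}^4\|\mathbf 1_\Omega-\mathbf 1_\Omega\circ T_i\|_1=\mathbf 1_\Omega^\top(8I-\mathrm{Adj})\mathbf 1_\Omega\ge\gamma\,\frac{|\Omega|\,|\Gamma\setminus\Omega|}{|\Gamma|}.$$
Integrating over the level sets of a function $\varphi:\Gamma\to\mathbb R$ gives
$$\sum_{i=1}^4\|\varphi-\varphi\circ T_i\|_1\ge\frac\gamma{2|\Gamma|}\sum_{v,v'}|\varphi(v)-\varphi(v')|\ge\frac\gamma2\|\varphi-\bar\varphi\|_1.\tag{9}$$

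Write $f_c=f(c,\cdot)$ and $\varphi=(f_0+f_1)/2$, so that $\bar\varphi=\bar f$. Let
$$\Delta_i=\|f-f\circ\sigma_i\|_1=2\|f_0-f_1\circ T_i\|_1.$$
The numbers $\Delta_5,\dots,\Delta_8$ share a common value $\Delta$, and $\|f_c-\varphi\|_1=\Delta/4$. By the triangle inequality, $\|\varphi-\varphi\circ T_i\|_1\le(\Delta_i+\Delta)/2$. Combining this with (9),
$$\|\Pi f\|_1\le\frac\Delta2+2\|\varphi-\bar\varphi\|_1\le\frac\Delta2+\frac2\gamma\sum_{i=1}^4(\Delta_i+\Delta)\le\Big(\frac18+\frac2\gamma\Big)\sum_{i=1}^8\Delta_i.$$
Finally, $1/8+2/\gamma<5/2$. ∎

The last lemma is the leftover hash lemma for an almost universal family (Håstad et al., 1999; Srinivasan and Zuckerman, 1999). We include its short proof.

**Lemma D.2.** *Let $X\in\{0,1\}^n$ and $O$ satisfy $\sum_o\max_x\Pr[X=x,O=o]\le2^{-\kappa}$. For uniform $y\in\mathbb F^2$,*
$$\mathbb E_y\sum_{r,o}\Big|\Pr[\mathrm{Ext}(X,y)=r,\ O=o]-2^{-m}\Pr[O=o]\Big|\le\sqrt{2^m\big(2^{-\kappa}+n2^{-b}\big)}.$$

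*Proof.* For $x\ne x'$, the polynomial $\sum_j(x_j-x'_j)\alpha^{j-1}$ has fewer than $n$ roots. At any other $\alpha$, its product with $\beta$ is uniform in $\mathbb F$. Hence
$$\Pr_y[\mathrm{Ext}(x,y)=\mathrm{Ext}(x',y)]\le n2^{-b}+2^{-m}.$$

Fix $o$, and let $\pi_o=\max_x\Pr[X=x\mid O=o]$. Let $\nu_y$ be the law of $\mathrm{Ext}(X,y)$ given $O=o$. Two independent samples of $X$ given $O=o$ coincide with probability at most $\pi_o$. Thus $\mathbb E_y\sum_r\nu_y(r)^2\le\pi_o+n2^{-b}+2^{-m}$. By the Cauchy–Schwarz inequality,
$$\Big(\mathbb E_y\sum_r|\nu_y(r)-2^{-m}|\Big)^2\le2^m\,\mathbb E_y\sum_r\nu_y(r)^2-1\le2^m\big(\pi_o+n2^{-b}\big).$$
We take square roots and average over $o$. Jensen's inequality and $\mathbb E\,\pi_O\le2^{-\kappa}$ complete the proof. ∎
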